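# Min–Max Partial Regression in Partly Linear Models with Unknown Coordinates of Smoothness

Claude

*Autonomous unpublished manuscript*

Suppose that the regression of $Y$ on a scalar $B$ and a vector $\mathbf X\in[0,1]^d$ is $\alpha B+m(\mathbf X)$, and put $u(\mathbf X)=E(B\mid \mathbf X)$. Let $m$ and $u$ be finite sums of anisotropic Hölder functions of unknown analytic coordinates, with effective smoothness $\beta_m,\beta_u>0$. We construct an estimate of $\alpha$ that uses neither the coordinates nor the smoothness. For nondegenerate errors with bounded conditional moments of order $2+\delta$, and any distribution of $\mathbf X$, it is root-$n$ consistent and asymptotically normal whenever $\beta_m+\beta_u>1/2$. If the sum is below $1/2$ and the design density is unknown, no estimate is uniformly root-$n$ consistent, even with known coordinates. For sub-Gaussian errors, we also show that not knowing which of $N\ge2$ spaces of dimension $K$ contains $m$ and $u$, where $\log N\le K=o(n)$, costs $\sqrt{K\log N}/n$ in the worst case.

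*AMS subject classifications:* primary 62G08; secondary 62G20.

*Key words and phrases:* partial regression, bandwidth matrix, anisotropic smoothness, structural adaptation, minimax lower bound.

## 1. INTRODUCTION

Consider a real response $Y$, a real regressor $B$ and a covariate vector $\mathbf X\in[0,1]^d$ that obey the partly linear model

$$E(Y\mid B,\mathbf X)=\alpha B+m(\mathbf X),\qquad E(B\mid\mathbf X)=u(\mathbf X).\tag{1.1}$$

We ask how smooth $m$ and $u$ must be for root-$n$ inference on $\alpha$ when the directions in which they are smooth are unknown.

The partial regression method of Robinson [16] and Speckman [18] removes the effect of $\mathbf X$ from $B$ and $Y$ and then regresses one residual on the other. Hamilton and Truong [11] used local linear smoothers with a nonrandom bandwidth matrix. Their Theorem 3 gives asymptotic normality for $d=2$ and twice differentiable $m,u$, and their extension to $p$ derivatives requires $p>d/2$.

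To compare later results, say that a function with $s_i$ derivatives in the $i$th of its arguments has *effective smoothness* $(\sum_i1/s_i)^{-1}$. The condition in [11] is then $\beta_m=\beta_u>1/2$. Donald and Newey [7] and Cattaneo, Jansson and Newey [4] showed that least squares on a fixed space of dimension up to order $n$ needs only $\beta_m+\beta_u>1/2$. For isotropic classes, lower bounds with this threshold go back to Robins *et al.* [15]. A fixed space, however, has to be built from the right coordinates; see Remark 1 below.

Methods that learn the coordinates have required more smoothness. Double machine learning [5] with rate-optimal fits needs $\beta_m\beta_u>1/4$. Bounds for general learners have recently been sharpened by Gu, Yin, Cai and Fan [10], Gu [9], and Hu and Simchi-Levi [12]. It is shown in [10] that the squared critical radius of the learner is unavoidable in general. A bound containing this term for either function limits the corresponding dimension to $o(\sqrt n)$. With the other dimension at most $n$ and $\beta_m=\beta_u$, the product of the approximation errors then requires smoothness above $1/3$, whereas known coordinates require only $1/4$.

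We show that this gap can be closed. Under the moment conditions of [11], and for any distribution of $\mathbf X$, a single estimate is asymptotically normal whenever $\beta_m+\beta_u>1/2$. The coordinates may be unknown linear or analytic functions of $\mathbf X$, and they may differ for $m$ and $u$. For example, if $m$ and $u$ are single-index functions with unknown directions and links of Hölder order $0.3$, root-$n$ inference is possible in every dimension. We also prove that, for an unknown design density, the threshold cannot be lowered for any choice of directional exponents. This holds even when $m$ and $u$ depend on disjoint sets of covariates.

The estimate is the min–max of a table of partial regression estimates. Related pairwise comparisons are used by Goldenshluger and Lepski [8] for structural adaptation, and by Cui and Tchetgen Tchetgen [6] for selecting nuisance learners. Adding a space for $m$ to a space for $u$ is the idea behind double selection [3]. Our spaces for composite functions follow Baraud and Birgé [2]. The term $\sqrt{K\log N}/n$ has a counterpart in the work of Laurent and Massart [13] on quadratic functionals, and blocking against heavy tails is a standard device [14]. Our second lower bound combines the random signs of [15] with a clustering argument as in Shen *et al.* [17]. For another effect of an unknown rough design, see Aronow and Lopatto [1].

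Section 2 defines the estimates, Section 3 states their properties and the lower bounds, and Section 4 contains the proofs.

## 2. METHOD

Let $(\mathbf X_i,B_i,Y_i)$, $1\le i\le n$, be independent observations from (1.1). Write $\mathbf B$ and $\mathbf Y$ for the vectors of the $B_i$ and $Y_i$. For a finite-dimensional space $V$ of functions, let $\mathbf S_V$ be the orthogonal projection of $\mathbb R^n$ onto $\{(g(\mathbf X_i))_{i\le n}:g\in V\}$. The partial regression estimate based on $V$ is

$$\hat\alpha(V)=\frac{\mathbf B'(\mathbf I-\mathbf S_V)\mathbf Y}{\mathbf B'(\mathbf I-\mathbf S_V)\mathbf B},$$

with value zero if the denominator vanishes. If $V$ consists of the functions that are linear on each cell of the lattice $\mathbf H\mathbb Z^d$, this is a partition analogue of the estimate in [11] with bandwidth matrix $\mathbf H$.

A *library* $\mathcal V$ is a nonrandom collection of $N\ge2$ spaces, each of dimension at most $K$. Set

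$$\hat\alpha=\min_{V\in\mathcal V}\ \max_{W\in\mathcal V}\ \hat\alpha(V+W).\tag{2.1}$$

If some $V_*\in\mathcal V$ approximates $m$ and $u$ well, then so does every $V_*+W$. The table in (2.1) therefore has one accurate row and one accurate column. This suffices, and $V_*$ never has to be identified.

For heavy-tailed errors we modify the entries of the table. Put

$$\ell=\lceil\exp\{(\log n)^{1/2}\}\rceil,\qquad r=\lceil\exp\{(\log n)^{1/3}\}\rceil,\qquad \nu=\lfloor n/\ell\rfloor .$$

Form $\ell$ disjoint blocks of $\nu$ observations, and let $\hat\alpha_j(V)$ be the partial regression estimate from block $j$. Let $\bar\alpha(V)$ be the mean of these $\ell$ numbers after the $r$ smallest and the $r$ largest are deleted. Let $Q(V)$ be the difference between their order statistics of ranks $\lceil3\ell/4\rceil$ and $\lceil\ell/4\rceil$. With $\Phi$ the standard normal distribution function, set

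$$\hat\alpha^*=\min_V\max_W\bar\alpha(V+W),\qquad
\widehat{\rm SD}=\frac{\min_V\max_WQ(V+W)}{2\Phi^{-1}(3/4)\sqrt\ell}.\tag{2.2}$$

We use (2.2) with the following library $\mathcal V_n$. Put $D=\lceil(\log n)^2\rceil$, and let $T_{\mathbf k}$ denote the tensor Chebyshev polynomials on $[0,1]^d$.

A *candidate coordinate* is a polynomial $\sum_{\mathbf k\in\{0,\dots,D\}^d}c_{\mathbf k}T_{\mathbf k}$ with all $c_{\mathbf k}\in e^{-D}\mathbb Z\cap[-D,D]$, whose values are then truncated to $[0,1]$.

An *elementary space* is specified by $q\le D$ candidate coordinates $\pi=(\pi_1,\dots,\pi_q)$, a degree $p\le D$, and positive integers $k_1,\dots,k_q$ with

$$(p+1)^qk_1\cdots k_q\le n/\ell^5 .$$

It consists of the functions $g\circ\pi$, where $g$ is a polynomial of degree at most $p$ in each variable on each box of the regular $k_1\times\dots\times k_q$ partition of $[0,1]^q$.

The library $\mathcal V_n$ consists of all sums of at most $D$ elementary spaces. The logarithm of the number of candidate coordinates is $O(D^{d+1})$. Hence

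$$K\le Dn/\ell^5,\qquad \log N=O(D^{d+3})=o(r).\tag{2.3}$$

The procedure depends only on $n$ and $d$. For the finitely many $n$ at which these definitions are vacuous, the estimates may be defined arbitrarily.

## 3. RESULTS

Set

$$\eta=B-u(\mathbf X),\qquad \varepsilon=Y-\alpha B-m(\mathbf X),\qquad v=E\eta^2,\qquad \omega^2=v^{-2}E(\eta^2\varepsilon^2),$$

and $Z_n=(nv)^{-1}\sum_{i\le n}\eta_i\varepsilon_i$. The distribution of the observations may change with $n$, while $d$ and the constants in the conditions stay fixed. Thus the conclusions are uniform over the distributions that satisfy the conditions.

For $\mathbf s\in(0,\infty)^q$, put $p_i=\lceil s_i\rceil-1$ and $\beta(\mathbf s)=(\sum_i1/s_i)^{-1}$. Let $\mathcal H(\mathbf s,L)$ be the class of functions $g$ on $[0,1]^q$ such that, for each $i$,

- $|\partial_i^jg|\le L$ for $0\le j\le p_i$;
- $\partial_i^{p_i}g$ is Hölder in the $i$th variable, with exponent $s_i-p_i$ and constant $L$.

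For $L\ge2$, let $\mathcal F(\beta,L)$ consist of the sums of at most $L$ functions of the form $g\circ\phi$, where

- $\phi$ maps $[0,1]^d$ into $[0,1]^q$ for some $q\le L$, and each component of $\phi$ has a holomorphic extension, bounded by $L$, to the $1/L$-neighborhood of $[0,1]^d$ in $\mathbb C^d$;
- $g\in\mathcal H(\mathbf s,L)$ for some $\mathbf s$ with $\max_is_i\le L$ and $\beta(\mathbf s)\ge\beta$.

The choices of $q$, $\phi$ and $\mathbf s$ may differ from term to term.

Our first condition replaces the smoothness and bandwidth conditions of [11].

*Condition 1.* $m\in\mathcal F(\beta_m,L)$ and $u\in\mathcal F(\beta_u,L)$, where $\beta_m,\beta_u>0$ and $\beta_m+\beta_u>1/2$.

These classes include isotropic functions, anisotropic functions with unknown axes, and additive, multi-index and projection pursuit functions.

The next two conditions follow from Condition 6 of [11].

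*Condition 2.* $E\eta^2\ge1/L$ and $E(\eta^2\varepsilon^2)\ge1/L$.

*Condition 3.* For some $\delta\in(0,1]$, $E(|\eta|^{2+\delta}\mid\mathbf X)\le L$ and $E(|\varepsilon|^{2+\delta}\mid B,\mathbf X)\le L$.

A stronger tail condition is used only for the estimate (2.1).

*Condition 4.* For all real $t$, $E(e^{t\eta}\mid\mathbf X)\le e^{Lt^2}$ and $E(e^{t\varepsilon}\mid B,\mathbf X)\le e^{Lt^2}$.

No condition is placed on the distribution of $\mathbf X$. We begin with an arbitrary library.

**THEOREM 1.** *Assume Conditions 2 and 4, and let $K+\log N=o(n)$. Let $V_*\in\mathcal V$ be nonrandom, and let $e_m,e_u$ be the $L_2(P_{\mathbf X})$ distances of $m,u$ from $V_*$. If $e_u\to0$, then*

$$\hat\alpha-\alpha=Z_n+o_p(n^{-1/2})+O_p(\rho_n),$$

*where*

$$\rho_n=e_me_u+(e_m+e_u)\sqrt{\frac{\log N}{n}}+\frac{\sqrt{(K+\log N)\log N}}{n}.$$

The proof is in subsection 4.1. If $m$ and $u$ are approximated by different members, apply the theorem to the library of pairwise sums. The squared critical radius of a library is typically of order $(K+\log N)/n$, and the last term of $\rho_n$ is much smaller when $\log N=o(K)$. The next result shows that this term cannot be reduced in general when $\log N\le K$.

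**THEOREM 2.** *For all $n,K\ge1$ and $N\ge2$, there is a library of $N$ spaces of dimension $K$ with the following property. Consider the models (1.1) in which $\mathbf X$ is uniform, $B,Y\in\{-1,1\}$, both $\operatorname{var}(B\mid\mathbf X)$ and $\operatorname{var}(Y\mid B,\mathbf X)$ are at least $3/4$, and some member of the library contains $m$ and $u$. Over these models,*

$$\inf_T\sup_PP\left(|T-\alpha|\ge\frac12\min\Big\{\frac14,\frac{\sqrt{K\log N}}{\sqrt2\,n}\Big\}\right)\ge\frac14,$$

*where the infimum is over all estimates $T$.*

The proof is in subsection 4.2. Thus, for $\log N\le K=o(n)$, root-$n$ estimation is possible for every library containing $m$ and $u$ exactly when $K\log N=O(n)$, under Conditions 2 and 4.

We now state the main result. Write $P_n$ for conditional probability given $(\mathbf X_i,B_i)_{i\le n}$.

**THEOREM 3.** *Assume Conditions 1–3, and compute (2.2) with the library $\mathcal V_n$. Then*

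$$\hat\alpha^*-\alpha=Z_n+o_p(n^{-1/2}),\qquad \sqrt n\,\widehat{\rm SD}/\omega\xrightarrow{p}1 .$$

*Moreover, for every real $t$,*

$$P_n\left(\frac{\hat\alpha^*-\alpha}{\widehat{\rm SD}}\le t\right)=\Phi(t)+o_p(1),\qquad
P\left(\frac{\hat\alpha^*-\alpha}{\widehat{\rm SD}}\le t\right)=\Phi(t)+o(1).$$

The proof is in subsection 4.3. The leading term $Z_n$ is that of partial regression with $m$ and $u$ known. So ignorance of the coordinates and of the smoothness has no first-order cost.

One might expect a weaker condition to suffice when $m$ and $u$ are rough in different directions. The last theorem rules this out.

**THEOREM 4.** *Let $I_m,I_u$ be nonempty subsets of $\{1,\dots,d\}$, and let $\mathbf s,\mathbf t$ be vectors of positive exponents indexed by them. Suppose that $\gamma=\beta(\mathbf s)+\beta(\mathbf t)<1/2$, and fix $L,\epsilon>0$. Consider the models (1.1) in which*

- *$m\in\mathcal H(\mathbf s,L)$ is a function of $(x_i)_{i\in I_m}$, and $u\in\mathcal H(\mathbf t,L)$ is a function of $(x_i)_{i\in I_u}$;*
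- *$\mathbf X$ has a continuous density $f$ on $[0,1]^d$ with $|f-1|\le\epsilon$;*
- *$B,Y\in\{-1,1\}$, and both conditional variances are at least $3/4$.*

*There is a constant $c_0>0$ such that, over these models and for all large $n$,*

$$\inf_T\sup_PP\big(|T-\alpha|\ge c_0n^{-2\gamma/(1+2\gamma)}\big)\ge1/4 .$$

The proof is in subsection 4.4. Since $2\gamma/(1+2\gamma)<1/2$, uniform root-$n$ estimation is impossible. The unknown design is essential here. If $I_m$ and $I_u$ are disjoint and $\mathbf X$ is uniform, then $B$ is uncorrelated with $m(\mathbf X)$, and simple linear regression is root-$n$ consistent.

*Further Remarks.* 1. Theorem 3 cannot be obtained from the theory for a fixed space. Let $\mathbf X$ be uniform and $R=\lceil(2n)^{1/d}\rceil$. The functions $\sqrt2\cos(2\pi\mathbf k'\mathbf x)$, $\mathbf k\in\{1,\dots,R\}^d$, are orthonormal. Hence any space of dimension at most $n$ is at distance at least $2^{-1/2}$ from one of them. Multiplying that function by $R^{-s}$ and by $R^{-t}$ gives single-index functions whose links have bounded Hölder norms of orders $s$ and $t$. The product of their approximation errors is at least of order $n^{-(s+t)/d}$. The bias condition of [4, 7] therefore needs $s+t>d/2$ for this class, while Theorem 3 needs $s+t>1/2$.

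2. The estimation of $m$ is unaffected. Let $\mathbf S(\mathbf x)$ be smoothing weights that depend only on the $\mathbf X_i$ and satisfy $\sum_i|S_i(\mathbf x)|=O_p(1)$. Under Conditions 1–3, $\mathbf S'(\mathbf x)\mathbf B=O_p(1)$. Hence $\mathbf S'(\mathbf x)(\mathbf Y-\hat\alpha^*\mathbf B)$ is within $O_p(n^{-1/2})$ of the estimate that uses the true $\alpha$. It inherits any slower rate, and the associated limit law, from that estimate.

3. We do not settle the boundary $\beta_m+\beta_u=1/2$, and we do not claim that the rate in Theorem 4 is attainable. The library $\mathcal V_n$ has quasi-polynomial size, and its tuning sequences are chosen for the asymptotic argument rather than for computation.

## 4. PROOFS

Constants $C,c,C_1,\dots$ do not depend on $n$. Four lemmas are needed, the first of which explains the min–max rule.

**LEMMA 1.** *Let $T$ assign a real number to each sum of two members of $\mathcal V$. For any $V_*\in\mathcal V$ and any real $z$,*

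$$\Big|\min_V\max_WT(V+W)-z\Big|\le\max_W|T(V_*+W)-z| .$$

*Proof.* We have

$$\min_VT(V+V_*)\le\min_V\max_WT(V+W)\le\max_WT(V_*+W),$$

and addition of spaces is commutative. ∎

Next consider a sample of size $k$; later $k=n$ or $k=\nu$. Let $\mathbf M,\mathbf U,\boldsymbol\eta,\boldsymbol\varepsilon$ be the vectors of sample values of $m,u,\eta,\varepsilon$. For $V=V_*+W$, write $\mathbf S=\mathbf S_V$, $\tilde{\mathbf M}=(\mathbf I-\mathbf S)\mathbf M$ and $\tilde{\mathbf U}=(\mathbf I-\mathbf S)\mathbf U$. Define

$$Z=\frac{\boldsymbol\eta'\boldsymbol\varepsilon}{kv},\qquad
R=\frac{(\tilde{\mathbf U}-\mathbf S\boldsymbol\eta)'\boldsymbol\varepsilon+\boldsymbol\eta'\tilde{\mathbf M}+\tilde{\mathbf U}'\tilde{\mathbf M}}{kv},$$

$$\Delta=\frac{\|\boldsymbol\eta\|^2-kv-\|\mathbf S\boldsymbol\eta\|^2+2\boldsymbol\eta'\tilde{\mathbf U}+\|\tilde{\mathbf U}\|^2}{kv}.$$

Note that $Z$ does not depend on $W$, and that $\mathbf S$ has rank at most $2K$.

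**LEMMA 2.** *If $|\Delta|\le1/2$, then*

$$|\hat\alpha(V)-\alpha-Z|\le2|R|+2|Z||\Delta|.\tag{4.1}$$

*Also,*

$$E\max_W\|\tilde{\mathbf M}\|^2\le ke_m^2,\qquad E\max_W\|\tilde{\mathbf U}\|^2\le ke_u^2.\tag{4.2}$$

*Proof.* Since $(\mathbf I-\mathbf S)\mathbf B=\boldsymbol\eta+\tilde{\mathbf U}-\mathbf S\boldsymbol\eta$, we have

$$\mathbf B'(\mathbf I-\mathbf S)(\mathbf M+\boldsymbol\varepsilon)=kv(Z+R),\qquad \mathbf B'(\mathbf I-\mathbf S)\mathbf B=kv(1+\Delta).$$

Thus $\hat\alpha(V)-\alpha=(Z+R)/(1+\Delta)$, which gives (4.1).

For each $g\in V_*$ and every $W$, $\|\tilde{\mathbf M}\|^2\le\sum_i\{m(\mathbf X_i)-g(\mathbf X_i)\}^2$. Take expectations and minimize over $g$. The argument for $u$ is the same. ∎

The next lemma is used for the block estimates.

**LEMMA 3.** *Let $y_1,\dots,y_\ell,z_1,\dots,z_\ell$ be real numbers with $|y_j-z_j|\le\epsilon$ for all but at most $r<\ell/2$ indices. Their order statistics satisfy*

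$$z_{(i-r)}-\epsilon\le y_{(i)}\le z_{(i+r)}+\epsilon,\qquad r<i\le\ell-r.\tag{4.3}$$

*The mean of $y_{(r+1)},\dots,y_{(\ell-r)}$ is within $\epsilon+4r\ell^{-1}\max_j|z_j|$ of the mean of all the $z_j$.*

*Proof.* Among the $i+r$ indices with the smallest $z_j$, at least $i$ satisfy $y_j\le z_{(i+r)}+\epsilon$. This proves the upper bound in (4.3), and the lower bound is symmetric.

Average (4.3) over $i$. The second assertion follows because the mean of any $\ell-2r$ of the $z_j$ is within $4r\ell^{-1}\max_j|z_j|$ of their overall mean. ∎

The last lemma shows that $\mathcal V_n$ is rich enough.

**LEMMA 4.** *Fix $\beta$ and $L$. For all large $n$, every function in $\mathcal F(\beta,L)$ is within $C(n/\ell^5)^{-\beta}$, in supremum norm, of a sum of at most $L$ elementary spaces.*

*Proof.* It suffices to treat one term $g\circ\phi$. Put

$$p=\lceil L\rceil,\qquad G=\frac{n}{\ell^5(p+1)^q},\qquad k_i=\lfloor G^{\beta/s_i}\rfloor .$$

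For large $n$ we have $G\ge1$. Then $\prod_ik_i\le G$ and $k_i^{-s_i}\le2^LG^{-\beta}$.

On a box of the partition, let $\Pi_i$ denote interpolation of degree $p$ in the $i$th variable at equally spaced nodes. Its norm as an operator on bounded functions depends only on $p$. Taylor's theorem therefore gives $\|g-\Pi_ig\|_\infty\le Ck_i^{-s_i}$. From

$$g-\Pi_1\cdots\Pi_qg=\sum_i\Pi_1\cdots\Pi_{i-1}(g-\Pi_ig)$$

we obtain a piecewise polynomial $\tilde g$ with $\|g-\tilde g\|_\infty\le CG^{-\beta}$.

Each component $\phi_i$ is holomorphic and bounded by $L$ on a product of Bernstein ellipses with parameter $\varrho=\varrho(L,d)>1$. Its Chebyshev coefficient with index $\mathbf j$ is therefore at most $2^dL\varrho^{-(j_1+\dots+j_d)}$ in absolute value; apply [19, Theorem 8.1] in each variable. Truncate the expansion at degree $D$ in each variable, round the coefficients to $e^{-D}\mathbb Z$, and truncate the values to $[0,1]$. For large $n$ this produces a candidate coordinate $\pi_i$ with $\|\pi_i-\phi_i\|_\infty\le Ce^{-cD}$.

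Since every $s_i\ge\beta$,

$$\|g\circ\phi-\tilde g\circ\pi\|_\infty\le L\sum_i\|\phi_i-\pi_i\|_\infty^{\min(1,s_i)}+\|g-\tilde g\|_\infty
\le Ce^{-c\min(1,\beta)D}+CG^{-\beta}.$$

The first term on the right decreases faster than every power of $n$. ∎

### 4.1. Proof of Theorem 1

We use the usual sub-Gaussian maximal inequality. If $\boldsymbol\xi$ has independent coordinates with $Ee^{t\xi_i}\le e^{Lt^2}$, and $\mathbf w_1,\dots,\mathbf w_J$ are fixed vectors with $J\ge2$, then

$$E\max_j|\mathbf w_j'\boldsymbol\xi|\le C\sqrt{\log J}\,\max_j\|\mathbf w_j\|.\tag{4.4}$$

Take $k=n$ and condition on the $\mathbf X_i$. The unit sphere in the range of $\mathbf S$ has a $1/2$-net with at most $5^{2K}$ points. Moreover, $\|\mathbf S\boldsymbol\eta\|$ is at most twice the maximum of $|\mathbf w'\boldsymbol\eta|$ over this net. Applying (4.4) to the union of the $N$ nets gives

$$\max_W\|\mathbf S\boldsymbol\eta\|=O_p\big(\sqrt{K+\log N}\big).$$

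By (4.2) and (4.4),

$$\max_W|\boldsymbol\eta'\tilde{\mathbf M}|=O_p\big(e_m\sqrt{n\log N}\big),\qquad
\max_W|\boldsymbol\eta'\tilde{\mathbf U}|=O_p\big(e_u\sqrt{n\log N}\big).$$

Now condition also on the $B_i$, and apply (4.4) to $\boldsymbol\varepsilon$. This yields

$$\max_W|(\tilde{\mathbf U}-\mathbf S\boldsymbol\eta)'\boldsymbol\varepsilon|
=O_p\Big(\sqrt{\log N}\,\big\{e_u\sqrt n+\sqrt{K+\log N}\big\}\Big).$$

Finally, $\max_W|\tilde{\mathbf U}'\tilde{\mathbf M}|=O_p(ne_me_u)$ by (4.2), and $\|\boldsymbol\eta\|^2-nv=O_p(\sqrt n)$.

These bounds show that $\max_W|R|=O_p(\rho_n)$ and $\max_W|\Delta|=o_p(1)$. Since $Z=Z_n=O_p(n^{-1/2})$, the theorem follows from (4.1) and Lemma 1 with $z=\alpha+Z_n$. ∎

### 4.2. Proof of Theorem 2

Choose step functions $\xi_1,\dots,\xi_N$ of $\mathbf X$ that are independent and uniform on $\{\pm1,\dots,\pm K\}$. Let $V_j$ consist of the functions

$$\lambda_{j,\mathbf w}=\operatorname{sgn}(\xi_j)\,w_{|\xi_j|},\qquad\mathbf w\in\mathbb R^K .$$

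Put $\rho^2=\min\{1/4,\sqrt{K\log N}/(\sqrt2n)\}$. With respect to the uniform distribution of $(\mathbf x,b,y)$ on $[0,1]^d\times\{-1,1\}^2$, consider the densities

$$p_0=1+\rho^2by,\qquad p_{j,\mathbf w}=(1+\rho\lambda_{j,\mathbf w}b)(1+\rho\lambda_{j,\mathbf w}y),\qquad\mathbf w\in\{-1,1\}^K .$$

Under $p_0$ we have $\alpha=\rho^2$ and $m=u=0$. Under $p_{j,\mathbf w}$ we have $\alpha=0$ and $m=u=\rho\lambda_{j,\mathbf w}$. All these distributions belong to the stated class.

Since $p_{j,\mathbf w}=p_0+\rho\lambda_{j,\mathbf w}(b+y)$,

$$\int\frac{p_{j,\mathbf w}\,p_{j',\mathbf w'}}{p_0}=1+\frac{2\rho^2}{1+\rho^2}E(\lambda_{j,\mathbf w}\lambda_{j',\mathbf w'}).$$

The last expectation is zero for $j\ne j'$, and it equals $K^{-1}\sum_kw_kw_k'$ for $j=j'$.

Let $\bar P$ be the uniform mixture of the $n$-fold products of the $p_{j,\mathbf w}$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, we obtain

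$$1+\chi^2(\bar P,P_0^n)\le1-N^{-1}+N^{-1}\exp(2n^2\rho^4/K)\le2 .$$

The total variation distance is thus at most $1/2$. The two values of $\alpha$ differ by $\rho^2$, so the probabilities of an error of at least $\rho^2/2$ under $\bar P$ and $P_0^n$ have sum at least $1/2$. ∎

### 4.3. Proof of Theorem 3

By Lemma 4, for large $n$ there is a nonrandom $V_*\in\mathcal V_n$ with

$$e_m\le C(n/\ell^5)^{-\beta_m},\qquad e_u\le C(n/\ell^5)^{-\beta_u}.\tag{4.5}$$

Fix $W$ and one block, so that $k=\nu$. The conditional variances of $\eta$ and $\varepsilon$ are at most $L$. Hence $E\|\mathbf S\boldsymbol\eta\|^2\le2LK$, and (4.2) gives

$$E\{(\tilde{\mathbf U}-\mathbf S\boldsymbol\eta)'\boldsymbol\varepsilon\}^2\le C(\nu e_u^2+K),\qquad
E(\boldsymbol\eta'\tilde{\mathbf M})^2\le L\nu e_m^2,\qquad
E(\boldsymbol\eta'\tilde{\mathbf U})^2\le L\nu e_u^2 .$$

The von Bahr–Esseen inequality [20] states that $E|\sum_i\xi_i|^p\le2\sum_iE|\xi_i|^p$ for independent centered variables and $1\le p\le2$. With $p=1+\delta/2$, it gives $E\big|\|\boldsymbol\eta\|^2-\nu v\big|\le C\nu^{2/(2+\delta)}$. Consequently,

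$$E|R|\le a_n:=C\Big\{\frac{\sqrt K}{\nu}+\frac{e_m+e_u}{\sqrt\nu}+e_me_u\Big\},$$

$$E|\Delta|\le b_n:=C\Big\{\nu^{-\delta/(2+\delta)}+\frac K\nu+\frac{e_u}{\sqrt\nu}+e_u^2\Big\}.$$

We have $\ell=n^{o(1)}$, and (2.3) shows that $\sqrt n\,\ell\sqrt K/\nu=O(\sqrt{D/\ell})=o(1)$. Together with (4.5) and Condition 1, this gives

$$\ell a_n=o(n^{-1/2}),\qquad \ell^2b_n=o(1).\tag{4.6}$$

Call a block *bad for* $W$ if $|R|>8\ell a_n$ or $|\Delta|>8\ell b_n$. By Markov's inequality, this event has probability at most $1/(4\ell)$. The blocks are independent. So the probability that some $W$ has at least $r$ bad blocks is at most

$$N\binom\ell r(4\ell)^{-r}\le N4^{-r},$$

which tends to zero by (2.3). From now on we exclude this event.

Let $Z^{(j)}$ denote the value of $Z$ in block $j$, and put $\zeta=\max_j|Z^{(j)}|$. Since $E|\eta\varepsilon|^{2+\delta}\le L^2$, the Marcinkiewicz–Zygmund inequality gives $E|\sqrt\nu Z^{(j)}|^{2+\delta}\le C$. Therefore

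$$\zeta=O_p(\ell^{1-c_1}n^{-1/2}),\qquad c_1=\frac12-\frac1{2+\delta}>0.\tag{4.7}$$

For large $n$ we have $8\ell b_n\le1/2$. By (4.1), for every $W$, all but at most $r$ blocks satisfy

$$|\hat\alpha_j(V_*+W)-\alpha-Z^{(j)}|\le\epsilon_n:=16\ell(a_n+b_n\zeta).\tag{4.8}$$

By (4.6) and (4.7), $\epsilon_n=o_p(n^{-1/2})$. Also $r\zeta/\ell=o_p(n^{-1/2})$, because $r\ell^{-c_1}\to0$. Lemma 3 now gives

$$\max_W\Big|\bar\alpha(V_*+W)-\alpha-\ell^{-1}\sum_jZ^{(j)}\Big|=o_p(n^{-1/2}).$$

Fewer than $\ell$ observations lie outside the blocks, so $\ell^{-1}\sum_jZ^{(j)}=Z_n+o_p(n^{-1/2})$. The expansion of $\hat\alpha^*$ follows from Lemma 1.

Next consider the standard error. By Conditions 2 and 3, $\omega$ is bounded away from zero and infinity. The variables $\sqrt\nu Z^{(j)}/\omega$ are independent and identically distributed, and their common law tends to $\Phi$ by Lyapounov's theorem. Their empirical distribution function therefore converges uniformly to $\Phi$ in probability. Since $r/\ell\to0$, (4.3) and (4.8) imply

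$$\max_W\big|\sqrt\nu\,Q(V_*+W)/\omega-2\Phi^{-1}(3/4)\big|=o_p(1).$$

Lemma 1, with $\ell\nu/n\to1$, gives $\sqrt n\,\widehat{\rm SD}/\omega\to1$ in probability.

Finally, given $(\mathbf X_i,B_i)_{i\le n}$, the variables $\eta_i\varepsilon_i$ are independent and centered. By the von Bahr–Esseen inequality, their conditional variances have sum $nv^2\omega^2\{1+o_p(1)\}$. Their conditional absolute moments of order $2+\delta$ have sum at most $L\sum_i|\eta_i|^{2+\delta}=O_p(n)$. Lyapounov's condition thus holds in probability, and

$$P_n(\sqrt nZ_n/\omega\le t)=\Phi(t)+o_p(1).$$

An event whose probability tends to zero has $P_n$-probability $o_p(1)$. Hence the two approximations proved above yield the conditional assertion. Taking expectations yields the unconditional one. ∎

### 4.4. Proof of Theorem 4

Put $G=n^{2/(1+2\gamma)}$, so that $n/G\to0$. Define

$$h_i=G^{-\beta(\mathbf s)/s_i}\quad(i\in I_m),\qquad h_i'=G^{-\beta(\mathbf t)/t_i}\quad(i\in I_u).$$

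Then $\prod_ih_i=\prod_ih_i'=1/G$.

Choose an infinitely differentiable function $\chi$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi^2(z-k)=1$. For signs $\lambda_{\mathbf k},\lambda'_{\mathbf k}\in\{-1,1\}$, set

$$\Lambda(\mathbf x)=\sum_{\mathbf k}\lambda_{\mathbf k}\prod_{i\in I_m}\chi(x_i/h_i-k_i),\qquad
\Gamma(\mathbf x)=\sum_{\mathbf k}\lambda'_{\mathbf k}\prod_{i\in I_u}\chi(x_i/h_i'-k_i).$$

Only finitely many signs affect these functions on the cube, and $|\Lambda|,|\Gamma|\le2^d$. Let $E_\lambda$ denote expectation over independent uniform signs. Then $\Lambda$ and $\Gamma$ are independent and symmetric, and $E_\lambda\Lambda^2(\mathbf x)=E_\lambda\Gamma^2(\mathbf x)=1$.

For a small constant $c>0$, put

$$A_m=cG^{-\beta(\mathbf s)},\qquad A_u=cG^{-\beta(\mathbf t)},\qquad\tau=cA_mA_u=c^3G^{-\gamma}.$$

For $\theta=\pm1$, consider the model with

$$f=\frac{1+c\Lambda\Gamma}{\kappa},\qquad u=A_u\Gamma,\qquad m=\theta A_m\Lambda,\qquad\alpha=-\theta\tau,$$

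where $\kappa=\int(1+c\Lambda\Gamma)$. The $j$th derivative of $m$ in $x_i$ is bounded by $C_jc\,h_i^{s_i-j}$, and similarly for $u$. So all these models belong to the stated class when $c$ is small.

The density of one observation, with respect to the uniform distribution on $[0,1]^d\times\{-1,1\}^2$, is $w_\theta/\kappa$, where

$$w_\theta=(1+c\Lambda\Gamma)(1+A_u\Gamma b)(1+\theta A_m\Lambda y-\theta\tau by).\tag{4.9}$$

We take $c$ so small that each of the three factors lies in $[1/2,2]$ and each nonconstant summand has absolute value at most one. Direct expansion gives

$$E_\lambda w_\theta=1+\theta by(cA_mA_u-\tau)=1.\tag{4.10}$$

Give each array of signs prior probability proportional to $\kappa^n$. The resulting mixture $Q_\theta$ of the $n$-sample distributions has density

$$\frac{E_\lambda\prod_{j\le n}w_\theta(\mathbf x_j,b_j,y_j)}{E_\lambda\kappa^n}.$$

The distribution of the design points under $Q_\theta$ does not depend on $\theta$.

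Join two design points if their $i$th coordinates differ by less than $2h_i$ for every $i\in I_m$, or by less than $2h_i'$ for every $i\in I_u$. Different connected components of this graph involve disjoint sets of signs. Given the design, the components are therefore independent under $Q_\theta$. A component $J$ has conditional density $p_{J,\theta}/p_J$, where

$$p_{J,\theta}=E_\lambda\prod_{j\in J}w_\theta(\mathbf x_j,b_j,y_j)\ge8^{-|J|},\qquad
p_J=E_\lambda\prod_{j\in J}\{1+c\Lambda(\mathbf x_j)\Gamma(\mathbf x_j)\}\ge2^{-|J|}.$$

By (4.10), singleton components have the same distribution for both values of $\theta$.

For a general component, expand the product of the factors (4.9) into $12^{|J|}$ terms. Only the terms that are odd in $\theta$ contribute to $p_{J,1}-p_{J,-1}$. Such a term is of one of two kinds.

- It contains a factor $\tau by$. Its absolute value is then at most $\tau$.
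- It contains no such factor, and hence an odd number of factors $A_m\Lambda y$. By the symmetry of $\Lambda$, its expectation vanishes unless the number of factors $c\Lambda\Gamma$ is odd. In that case, by the symmetry of $\Gamma$, it vanishes unless the number of factors $A_u\Gamma b$ is also odd. A surviving term thus contains all three kinds of factor, and is bounded by $16^dcA_mA_u=16^d\tau$.

It follows that

$$|p_{J,1}-p_{J,-1}|\le2\cdot16^d\,12^{|J|}\tau .$$

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The two conditional densities of $J$ satisfy $H^2\le C_1^{|J|}\tau^2$, where $C_1$ depends only on $d$. Since $H^2$ is subadditive over products,

$$H^2(Q_1,Q_{-1})\le\tau^2E\sum_{J:\,|J|\ge2}C_1^{|J|}.\tag{4.11}$$

Given the signs, the design points are independent with density at most $4$. A point is therefore joined to any specified point with probability at most $C_2/G$, where $C_2=8\cdot4^d$. Every component contains a spanning tree, and there are $k^{k-2}$ trees on $k$ labeled vertices. The expected number of components of size $k$ is thus at most

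$$\binom nkk^{k-2}(C_2/G)^{k-1}\le ne^k(C_2n/G)^{k-1}.$$

Because $n/G\to0$, (4.11) gives, for all large $n$,

$$H^2(Q_1,Q_{-1})\le C_3\tau^2n^2/G=C_3c^6,$$

where $C_3$ depends only on $d$.

Choose $c$ so that $C_3c^6\le1/4$. The total variation distance between $Q_1$ and $Q_{-1}$ is then at most $1/2$, while their values of $\alpha$ differ by $2\tau$. Every estimate therefore has error at least $\tau=c^3n^{-2\gamma/(1+2\gamma)}$ with probability at least $1/4$ under one of the two mixtures. The same then holds under one of the distributions in that mixture. ∎
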